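# A SHORT PROOF OF THE INNER-LOOP ERROR BOUND FOR RANDOM COEFFICIENTS DEMAND ESTIMATION

Claude

*Autonomous unpublished manuscript*

Dubé, Fox, and Su (2012, Theorem 3) bounded the error that an inexact inversion of market shares causes in the static estimator of Berry, Levinsohn, and Pakes (1995). This paper derives their inequality from one triangle inequality and the expansion of a square. For any positive semidefinite weighting matrix, the argument bounds the excess of the exact GMM objective over its minimum, at every parameter value and every tolerance, with an explicit constant and no remainder. Under quadratic growth of the objective, it bounds the squared parameter error. An example shows that this second conclusion can fail without the growth condition, even when the minimizer is unique. For smooth specifications on compact convex sets, their companion bound on the computed gradient follows from one Lipschitz estimate.

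KEYWORDS: Random coefficients logit demand, nested fixed point, error bounds, convexity.

## 1. INTRODUCTION

THE ESTIMATOR OF Berry, Levinsohn, and Pakes (1995; hereafter BLP) is usually computed with two loops. An inner loop recovers demand shocks from market shares, and an outer loop minimizes a generalized method-of-moments (GMM) objective built from those shocks. Because the inner loop stops at a positive tolerance, the outer loop works with a perturbed objective. Dubé, Fox, and Su (2012; hereafter DFS) quantified the consequences. Their Theorem 3, which concerns the parameter estimates, is the main subject here.

The first objective of this paper is a simpler proof of that theorem. DFS expand the objective once in the demand shocks and once in the parameters, apply a first-order condition, and discard a remainder in the shocks as being of higher order. But the objective is a convex quadratic form in the shocks, and the theorem needs to compare the exact and computed objectives in only one direction. In that direction, the remainder is a square with a favorable sign. The resulting proof has two steps, never varies the parameters, and does not require a small tolerance.

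The second objective is to make the statement precise. The left side of DFS's inequality is an order symbol, which in their proof represents the excess of the exact objective over its minimum. I bound this excess with no additional hypothesis. To conclude that the parameter error itself is small, one needs a lower bound on the excess. Quadratic growth provides one, and an example shows that this condition cannot simply be omitted.

The ingredients are classical. The estimate for the last iterate of a contraction is textbook material (Dahlquist and Björck (2008)), and the contraction property is due to BLP. Both are proved below in the form needed. Quadratic growth is the usual way to pass from objective values to minimizers (Bonnans and Shapiro (2000)). The closest use of convexity that I know is in bilevel optimization: Salehi, Mukherjee, Roberts, and Ehrhardt (2023, Remark 3.4) used it to remove a curvature term from a lower bound on an exact objective. I use the same tangent inequality with the exact and computed solutions exchanged. This gives an upper bound whose constant is the one quantity that DFS assume to be bounded.

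Other work has pursued different conclusions. Ackerberg, Geweke, and Hahn (2009) obtained a sharper rate for approximations that are differentiable in the approximation parameter. Lee and Seo (2016), under assumptions of their own, obtained a BLP parameter error of the same order as the tolerance. Fukasawa (2024) examined how inner-loop error affects the speed of the outer loop. The present contribution is a shorter argument for the DFS bound, and it does not improve those results.

Sections 2 and 3 set out the model and the estimator. Section 4 states the bounds, Section 5 gives the example, and Section 6 concludes. Proofs are in Appendix A.

## 2. THE DEMAND MODEL

There are $T$ markets, each with $J$ products and an outside good. Product $j$ in market $t$ has characteristics $x_{j,t}$, price $p_{j,t}$, and demand shock $\xi_{j,t}$. A parameter $\theta\in\Theta\subset\mathbb R^d$ determines $n_s$ simulated taste vectors $\beta^r(\theta)=(\beta^{0,r},\beta^{x,r},\beta^{p,r})$. Choice probabilities and predicted shares are

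$$
\pi^r_{j,t}=\frac{\exp(\beta^{0,r}+x_{j,t}'\beta^{x,r}-\beta^{p,r}p_{j,t}+\xi_{j,t})}{1+\sum_{k=1}^J\exp(\beta^{0,r}+x_{k,t}'\beta^{x,r}-\beta^{p,r}p_{k,t}+\xi_{k,t})},
\qquad
s_{j,t}(\xi;\theta)=\frac1{n_s}\sum_{r=1}^{n_s}\pi^r_{j,t}.
$$

Note that $\sum_{k=1}^J\pi^r_{k,t}<1$. Shocks and shares are stacked into vectors in $\mathbb R^{JT}$.

Call the specification *smooth* if each $\beta^r(\theta)$ is twice continuously differentiable on an open set containing $\Theta$. The normal specification of BLP and DFS is smooth, since its draws are linear in the means and standard deviations. The main theorem does not require smoothness.

## 3. THE BLP GMM ESTIMATOR

The observed shares $S$ are positive and sum to less than one in each market. For each $\theta$, the system $s(\xi;\theta)=S$ then has exactly one solution $\xi(\theta)$ (Berry (1994)). This result is used only to define the estimator.

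Given instrument vectors $h_{j,t}$ and a symmetric positive semidefinite weighting matrix $W$, set

$$
g(\xi)=\frac1T\sum_{t=1}^T\sum_{j=1}^J\xi_{j,t}h_{j,t},
\qquad
Q(\xi)=g(\xi)'Wg(\xi).
$$

Since $g$ is linear, $Q$ is a nonnegative quadratic form in $\xi$. The exact objective is $F(\theta)=Q(\xi(\theta))$, and the estimator $\theta^*$ is a minimizer of $F$ over $\Theta$.

## 4. AN ANALYSIS OF THE NESTED FIXED POINT ALGORITHM

### 4.1. The Inner Loop and Its Lipschitz Constant

The inner loop iterates the map

$$
\Phi(\xi;\theta)=\xi+\log S-\log s(\xi;\theta),
$$

whose unique fixed point is $\xi(\theta)$. In each market, it stops at the first step of length at most $\epsilon$, the tolerance that DFS write as $\epsilon_{\rm in}$. Let $y$ stack the next-to-last iterates. The output $\xi(\theta,\epsilon)$ satisfies

$$
\xi(\theta,\epsilon)=\Phi(y;\theta),\qquad \|\xi(\theta,\epsilon)-y\|_\infty\le\epsilon. \tag{1}
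$$

A stopping rule in any other $\ell^p$ norm also implies (1). The computed objective is $F_\epsilon(\theta)=Q(\xi(\theta,\epsilon))$.

Following DFS, define $L(\theta)=\max_{\xi\in\Xi}\|\nabla_\xi\Phi(\xi;\theta)\|_\infty$. They leave the region $\Xi$ unspecified. Here it may be any compact convex set containing $y$ and $\xi(\theta)$. The Jacobian of $\Phi$ is block diagonal by market, with entries

$$
\frac{\partial\Phi_{j,t}}{\partial\xi_{k,t}}=\frac{\sum_r\pi^r_{j,t}\pi^r_{k,t}}{\sum_r\pi^r_{j,t}}>0. \tag{2}
$$

Each row sum is a weighted average of the numbers $\sum_k\pi^r_{k,t}<1$. Compactness therefore gives $L(\theta)<1$, and by the mean value inequality $L(\theta)$ is a sup-norm Lipschitz constant for $\Phi$ on $\Xi$. Write

$$
\delta(\theta,\epsilon)=\frac{L(\theta)}{1-L(\theta)}\,\epsilon .
$$

Two consequences of (2) are used outside the main proof. First, $\Phi$ never increases the sup-norm distance to $\xi(\theta)$, so $\Xi$ can be chosen independently of $\epsilon$. Second, $\nabla_\xi s=\operatorname{diag}(s)(I-\nabla_\xi\Phi)$ is invertible everywhere. In a smooth specification, the implicit function theorem then makes $\xi(\theta)$ and $F(\theta)$ twice continuously differentiable.

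### 4.2. Error in the Parameter Estimates

Let $\hat\theta$ be the estimate produced with tolerance $\epsilon$. Theorem 3 of DFS assumes that $\nabla Q(\xi(\hat\theta))$ is bounded and concludes that

$$
O(\|\hat\theta-\theta^*\|^2)\le|F_\epsilon(\hat\theta)-F(\theta^*)|+O(\delta(\hat\theta,\epsilon)). \tag{3}
$$

In their proof, the term on the left is exactly $F(\hat\theta)-F(\theta^*)$. The following theorem covers both this reading of (3) and its reading as a bound on the parameter error.

**THEOREM 1:** *Let $\theta\in\Theta$ and $\epsilon>0$, and put $B(\theta)=\|\nabla Q(\xi(\theta))\|_1$. Then*

$$
F(\theta)-F(\theta^*)\le|F_\epsilon(\theta)-F(\theta^*)|+B(\theta)\frac{L(\theta)}{1-L(\theta)}\,\epsilon. \tag{4}
$$

*In particular, if $\theta$ satisfies the growth condition*

$$
F(\theta)-F(\theta^*)\ge c\,\|\theta-\theta^*\|^2 \tag{5}
$$

*with $c>0$, then*

$$
c\,\|\theta-\theta^*\|^2\le|F_\epsilon(\theta)-F(\theta^*)|+B(\theta)\frac{L(\theta)}{1-L(\theta)}\,\epsilon. \tag{6}
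$$

Appendix A gives the proof. At $\theta=\hat\theta$, inequality (4) is the inequality of DFS, and their hypothesis says precisely that $B(\hat\theta)$ is bounded. The theorem does not require $\theta$ to be stationary, so it also applies when the outer loop stops early. If the right side of (6) is $O(\epsilon)$, the parameter error is $O(\sqrt\epsilon)$.

The relation between the left side of (4) and $\|\theta-\theta^*\|^2$ is a standard fact about the exact objective and does not involve the inner loop. In a smooth specification with $\theta^*$ interior, as in DFS,

$$
F(\theta)-F(\theta^*)=\tfrac12(\theta-\theta^*)'\nabla^2F(\theta^*)(\theta-\theta^*)+o(\|\theta-\theta^*\|^2).
$$

The excess is therefore $O(\|\theta-\theta^*\|^2)$, which is the notation in (3). If the Hessian is positive definite, (5) holds near $\theta^*$ with $c$ equal to a quarter of its smallest eigenvalue. If, in addition, $\Theta$ is compact and $\theta^*$ is the only minimizer, (5) holds on all of $\Theta$ for some $c>0$. Indeed, outside an open neighborhood of $\theta^*$, the ratio of the excess to $\|\theta-\theta^*\|^2$ is continuous and positive on a compact set.

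### 4.3. Error in the Outer-Loop Gradient

In a smooth specification, $\nabla F(\theta)=G(\theta,\xi(\theta))$, where

$$
G(\theta,\xi)=-\nabla_\theta s(\xi;\theta)'\,[\nabla_\xi s(\xi;\theta)']^{-1}\,\nabla Q(\xi).
$$

The outer loop evaluates this formula at $\xi(\theta,\epsilon)$, and DFS define $\hat\theta$ as a zero of the result. Their Theorem 2 bounds the computed gradient near $\hat\theta$. It also has a direct proof.

**THEOREM 2:** *Suppose that the specification is smooth, that $\Theta$ is compact and convex, and that the same $\Xi$ is used for all $\theta$ and $\epsilon$. There is a constant $K$, independent of $\epsilon$, such that if $\hat\theta\in\Theta$ and $G(\hat\theta,\xi(\hat\theta,\epsilon))=0$, then every $\theta\in\Theta$ satisfies*

$$
\|G(\theta,\xi(\theta,\epsilon))\|\le K\big(\delta(\theta,\epsilon)+\delta(\hat\theta,\epsilon)+\|\theta-\hat\theta\|\big).
$$

Appendix A gives the proof. A common $\Xi$ exists whenever the inner loop's starting values are bounded, because $\xi(\theta)$ is bounded on $\Theta$ and the iterates never move farther from it.

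## 5. THE ROLE OF THE GROWTH CONDITION

DFS do not list (5) as a hypothesis. The next result shows that their stated hypothesis alone does not make (3) a bound on the squared parameter error. Thus the extra condition in the second half of Theorem 1 is not a cost of the shorter proof.

**PROPOSITION 3:** *There is a smooth specification with $T=J=1$, $\Theta=[-1,1]$, a unique minimizer $\theta^*=0$, and a fixed inner-loop starting value, together with positive sequences $\theta_n\to0$ and $\epsilon_n\to0$, such that:*

(i) *$\theta_n$ minimizes $F_{\epsilon_n}$ and is a zero of the computed gradient;*

(ii) *$B(\theta_n)$ and $L(\theta_n)/(1-L(\theta_n))$ are bounded;*

(iii) *$F_{\epsilon_n}(\theta_n)=F(\theta^*)$ and $\epsilon_n=O(\theta_n^3)$.*

*Hence the right side of (3) is $O(\theta_n^3)$ and cannot bound $c\,\theta_n^2$ for all $n$, for any $c>0$.*

Appendix A gives the construction.

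## 6. CONCLUSIONS

The DFS bound on the excess objective rests on two facts. A contraction that has just taken a short step is near its fixed point, and the GMM objective lies above its tangent planes in the demand shocks. Neither fact involves the dependence of the computed objective on the parameters, so the possible nondifferentiability that DFS point out causes no difficulty. The parameters matter only in passing from objective values to distances, for which quadratic growth suffices.

## APPENDIX A: PROOFS

**PROOF OF THEOREM 1:** Fix $\theta$, and write $\xi=\xi(\theta)$, $L=L(\theta)$, and $e=\xi(\theta,\epsilon)-\xi$. By (1) and the triangle inequality,

$$
\|e\|_\infty=\|\Phi(y;\theta)-\Phi(\xi;\theta)\|_\infty\le L\|y-\xi\|_\infty\le L(\epsilon+\|e\|_\infty), \tag{7}
$$

so $\|e\|_\infty\le\delta(\theta,\epsilon)$. Expanding the quadratic form and using $Q(e)\ge0$,

$$
F_\epsilon(\theta)=Q(\xi+e)=F(\theta)+\nabla Q(\xi)'e+Q(e)\ \ge\ F(\theta)-B(\theta)\,\delta(\theta,\epsilon).
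$$

Subtracting $F(\theta^*)$ gives (4). Combining (4) with (5) gives (6). *Q.E.D.*

**PROOF OF THEOREM 2:** Let $e(\theta)=\xi(\theta,\epsilon)-\xi(\theta)$. By (7), $\|e(\theta)\|_\infty\le\delta(\theta,\epsilon)$, and $e(\theta)$ lies in the cube $E$ centered at zero whose radius is the sup-norm diameter of $\Xi$. The function $H(\theta,e)=G(\theta,\xi(\theta)+e)$ is continuously differentiable and does not depend on $\epsilon$. It therefore has a Lipschitz constant $K$ on the compact convex set $\Theta\times E$. Since $H(\hat\theta,e(\hat\theta))=0$,

$$
\|G(\theta,\xi(\theta,\epsilon))\|=\|H(\theta,e(\theta))-H(\hat\theta,e(\hat\theta))\|\le K\big(\|\theta-\hat\theta\|+\|e(\theta)\|_\infty+\|e(\hat\theta)\|_\infty\big).
$$

The claim follows. *Q.E.D.*

**PROOF OF PROPOSITION 3:** Take $S=1/2$ and $Q(\xi)=\xi^2$. Use three draws with intercepts $-\theta,-\theta,2\theta$ and all other coefficients zero. With $\Lambda(u)=\frac12+\frac12\tanh(u/2)$, the logistic function, and $\tau=\tanh(\theta/2)$,

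$$
s(\xi;\theta)=\frac{2\Lambda(\xi-\theta)+\Lambda(\xi+2\theta)}{3},
\qquad
s(0;\theta)=\frac12-\frac{\tau^3}{3(1+\tau^2)}. \tag{8}
$$

Because $s$ increases in $\xi$, the solution $\xi(\theta)$ has the sign of $\theta$. Thus $F(\theta)=\xi(\theta)^2$ vanishes only at $\theta^*=0$. For $\theta\in[0,1]$, we have $s(\theta;\theta)\ge1/2$, so $0\le\xi(\theta)\le1$.

Start the inner loop at $\xi^0=-1$. By (2), the slope of $\Phi$ lies in $(0,1)$. For $\theta\in[0,1]$, the iterates $\xi^0,\xi^1,\ldots$ therefore increase strictly to $\xi(\theta)$, with strictly decreasing steps. We may take $\Xi=[-1,1]$. For $(\xi,\theta)\in\Xi\times[0,1]$, compactness confines the slope to an interval $[m,\bar L]\subset(0,1)$. Together with $B(\theta)=2\xi(\theta)\le2$, this gives (ii) for any sequence in $[0,1]$.

Fix $n\ge1$. At $\theta=0$, all iterates are negative. At $\theta=1/n$, some iterate $\xi^{k+1}$ is positive. This iterate is continuous in $\theta$, so it equals zero at some $\theta_n\in(0,1/n)$. At $\theta_n$, set $\epsilon_n=\xi^{k+1}-\xi^k=-\xi^k\in(0,1]$. All earlier steps are longer, so the loop with tolerance $\epsilon_n$ returns $\xi(\theta_n,\epsilon_n)=0$. Since $Q(0)=0$ and $\nabla Q(0)=0$, we obtain (i) and $F_{\epsilon_n}(\theta_n)=F(\theta^*)=0$.

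Finally, $\Phi(-\epsilon_n;\theta_n)=0$, so (8) gives

$$
m\,\epsilon_n\le\Phi(0;\theta_n)-\Phi(-\epsilon_n;\theta_n)=-\log\big(2s(0;\theta_n)\big)=O(\theta_n^3).
$$

This completes (iii). *Q.E.D.*

## REFERENCES

ACKERBERG, D., J. GEWEKE, AND J. HAHN (2009): "Comments on 'Convergence Properties of the Likelihood of Computed Dynamic Models'," *Econometrica*, 77 (6), 2009–2017.

BERRY, S. (1994): "Estimating Discrete-Choice Models of Product Differentiation," *RAND Journal of Economics*, 25 (2), 242–262.

BERRY, S., J. LEVINSOHN, AND A. PAKES (1995): "Automobile Prices in Market Equilibrium," *Econometrica*, 63 (4), 841–890.

BONNANS, J. F., AND A. SHAPIRO (2000): *Perturbation Analysis of Optimization Problems*. New York: Springer.

DAHLQUIST, G., AND Å. BJÖRCK (2008): *Numerical Methods in Scientific Computing*. Philadelphia, PA: SIAM.

DUBÉ, J.-P., J. T. FOX, AND C.-L. SU (2012): "Improving the Numerical Performance of Static and Dynamic Aggregate Discrete Choice Random Coefficients Demand Estimation," *Econometrica*, 80 (5), 2231–2267.

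FUKASAWA, T. (2024): "Fast and Simple Inner-Loop Algorithms of Static / Dynamic BLP Estimations," arXiv:2404.04494.

LEE, J., AND K. SEO (2016): "Revisiting the Nested Fixed-Point Algorithm in BLP Random Coefficients Demand Estimation," *Economics Letters*, 149, 67–70.

SALEHI, M. S., S. MUKHERJEE, L. ROBERTS, AND M. J. EHRHARDT (2023): "An Adaptively Inexact First-Order Method for Bilevel Optimization With Application to Hyperparameter Learning," arXiv:2308.10098.
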